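# Online Allocation of Display Ads with Crossing Delivery Caps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bhalgat, Feldman and Mirrokni showed that display ads can be allocated online with competitive ratio $1-1/e$ under free disposal, when advertisers cap their delivery on nested prefixes of a campaign and the caps grow in large steps. Prefix caps do not stop an ad from running only at night. That takes a cap which recurs, and we study what such caps cost.

For two recurring caps that cross, such as nights and weekends, we prove that the optimal ratio with large capacities and an unrestricted horizon is exactly
$$1-W(2/e)=0.5369\ldots,$$
where $W$ is the Lambert function. The impossibility holds for randomized algorithms and $0/1$ weights. The matching algorithm is deterministic and allows arbitrary nonnegative weights.

We also show that one recurring cap, added to smooth delivery over two long intervals, pushes the ratio below $0.58$. Two fully crossing recurring partitions of time, with at least 16 parts each, push it below $1/2$.

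**Keywords:** Online Matching, Display Ads, Smooth Delivery, Free Disposal, Lower Bounds

## 1. INTRODUCTION

An advertiser who buys a month of impressions cares about when they are shown. Bhalgat, Feldman and Mirrokni [1] name two outcomes that a total capacity fails to exclude: the campaign may run on a single day, or within a single hour of the night. They cap delivery on prefixes of the campaign and show that the ratio $1-1/e$ of the free disposal model [4] survives.

The second outcome remains possible in their model, since an ad shown only at 1 a.m. can meet every daily milestone. To exclude it, the advertiser must cap a set of times that recurs throughout the campaign. Such a set crosses the prefixes, and it crosses other recurring sets such as weekends. We ask how much of the guarantee of [1] extends to these contracts.

**Our Results and Techniques.** Let $\lambda=W(2/e)=0.4630\ldots$, the solution of
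$$\ln(2/\lambda)=1+\lambda. \tag{1}$$
All results concern adversarial arrivals, free disposal and large capacities, with no bound on the horizon or the number of advertisers.

1. With two crossing recurring caps, the optimal ratio is exactly $1-\lambda$ (Theorems 3.1 and 4.1). Together with a known algorithm, this gives a gap: every nonempty finite family of recurring caps has optimal ratio either $1-1/e$ or at most $1-\lambda$ (Corollary 3.1).
2. In the model of [1] with two sufficiently long intervals, one nontrivial recurring cap forces the ratio below $0.58$ (Theorem 3.2).
3. Suppose the caps form two recurring partitions of time, and every part of one meets every part of the other. With at least 16 parts each, the ratio is below $0.499$ (Theorem 3.3).

We do not determine the exact ratio in the last two settings. We show that it is at least $(e-1)/(e+1)=0.4621\ldots$ in both, provided the prefix capacities grow in large steps as in [1] (Theorem 4.2).

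Free disposal is the obstacle to proving hardness. Each advertiser selects its impressions in hindsight, so an early assignment never blocks a later one. Our instances instead make the algorithm waste impressions. They reach a state in which one of an advertiser's two caps is sure to bind, but the algorithm cannot tell which. Impressions in both caps are then wasted, while each cap separately still poses a hard problem. One random walk and its mirror image run these two problems at once.

The matching algorithm keeps a third, artificial resource for each advertiser. It absorbs the first impressions that lie in both caps, leaving the prices of the real caps unchanged.

**Related Work.** The closest work is by Kell and Panigrahi [7], who study AdWords with overlapping budgets when revenue is fixed on arrival. With small bids they obtain $1-1/e$ for laminar budgets, and $\Theta(1/\log p)$ when up to $p$ budgets overlap. They also give a one-advertiser example with two overlapping budgets and ratio at most $2/3$. Under free disposal, every one-advertiser instance is trivial.

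Borst, Kashaev and Koh [2] prove that $(e-1)/(e+1)$ is optimal for unweighted fractional matching when each assignment uses two offline resources. Their hard instance uses many resources and relies on the absence of disposal. Theorem 4.2 extends their algorithm, with their constants, to edge weights. Tröbst and Udwani [11] treat weighted hypergraph matching with disposal as the edge size grows. Fractional $(1-1/e)$-competitive algorithms are known for polymatroid constraints [5] and for concave objectives with diminishing returns [10]. We know of no earlier bound below $1-1/e$ for two caps under free disposal.

We borrow two standard tools: hiding the advertisers' roles by a random permutation [6, 9], and keeping a price for each weight level [3]. Kesselheim et al. [8] use running maxima of posterior martingales to prove competitive guarantees. Our instances use the same objects to prove hardness.

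**Organization.** Section 2 defines the model. Section 3 constructs the hard instances, and Section 4 gives the algorithms.

## 2. PRELIMINARIES

Time consists of slots $1,2,3,\ldots$. Finitely many impressions arrive, in order of their slots and with any number in a slot. Impression $j$ reveals a weight $w(i,j)\ge0$ for each advertiser $i$ and is immediately assigned to at most one advertiser.

A *cap* is a set of slots, and a *calendar* $\mathcal F$ is a finite family of caps. Advertiser $i$ has a positive integer capacity $N(i,X)$ for each $X\in\mathcal F$. A set of impressions is feasible for $i$ if it has at most $N(i,X)$ members in each $X$.

As in [1], the value $f_i(S)$ of the set $S$ assigned to $i$ is the largest weight of a feasible subset of $S$. The objective is the sum of these values. We write ALG for the algorithm's objective and OPT for the offline optimum. Smooth delivery is the case in which the caps are the unions of the first $k$ intervals, with capacities $N(i,k)$ and $N(i,0)=0$.

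Consider the supremum of the ratios that randomized algorithms guarantee against an oblivious adversary when all capacities are at least $N$. It is nondecreasing in $N$, and we call its limit $\rho(\mathcal F)$.

A cap is *recurring* if it is nonempty and periodic. Caps $A$ and $B$ *cross* if $A\cap B$, $A\setminus B$ and $B\setminus A$ are all nonempty. For recurring caps, these three sets are then infinite.

Suppose the caps form two families, each consisting of disjoint caps. Then computing $f_i(S)$ is a bipartite $b$-matching problem, whose LP is integral. Dropping the index $i$ and writing $N_X$ for $N(i,X)$, LP duality gives
$$f(S)=\min_{y\ge0}\Big\{\sum_X N_Xy_X+\sum_{j\in S}\Big(w_j-\sum_{X\ni j}y_X\Big)^+\Big\}. \tag{2}$$
Here $X\ni j$ means that $X$ contains the slot of $j$.

## 3. THE HARD INSTANCES

This section proves three theorems. All instances have weights in $\{0,1\}$.

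**THEOREM 3.1.** *If $\mathcal F$ contains two crossing recurring caps, then $\rho(\mathcal F)\le1-\lambda$.*

**THEOREM 3.2.** *Let $B$ be a recurring cap that misses some slot. Let $\mathcal F$ consist of $B$ and the smooth delivery caps of two sufficiently long intervals. Then $\rho(\mathcal F)<0.58$, even when $N(i,1)=N(i,B)=N$ and $N(i,2)=2N$.*

**THEOREM 3.3.** *Let $\mathcal F$ consist of two partitions of the slots into recurring caps, each with at least $m$ parts, such that every part of one meets every part of the other. If $m\ge16$, then $\rho(\mathcal F)<0.499$. As $m\to\infty$,*
$$\rho(\mathcal F)\le1-\tfrac19\ln96+o(1)=0.4928\ldots+o(1).$$

The hours of the day and the days of a four-week cycle form such a pair of partitions.

### 3.1 Scenario Trees

A *scenario tree* is a finite rooted tree with a probability distribution on its leaves, all probabilities being positive and rational. Some nodes $\nu$ are *offers* and carry a nonempty set of caps $\Lambda(\nu)$ as a label. Let $\mathcal G$ be the set of caps that occur in labels. Each leaf specifies

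- a set $M$ of offers on its path from the root, with pairwise disjoint labels, and
- a set $C\subseteq\mathcal G$.

The set $M$ will describe the offline solution, and $C$ will bound the online one. For a random leaf, define
$$\pi(\nu)=\Pr[\Lambda(\nu)\cap C\ne\emptyset\mid\text{the leaf is below }\nu],$$
$$\mathrm{size}=\mathbb E|M|,\qquad \mathrm{loss}=\mathbb E\Big[\sum_{\nu\in M}\pi(\nu)-|C|\Big].$$

The tree *fits* $\mathcal F$ if its offers can be given distinct slots, increasing along every path from the root, so that the caps of $\mathcal G$ containing the slot of $\nu$ are exactly those in $\Lambda(\nu)$.

**LEMMA 3.1.** *If a scenario tree of positive size fits $\mathcal F$, then $\rho(\mathcal F)\le1-\mathrm{loss}/\mathrm{size}$.*

**PROOF.** Fix any $N$. Give each cap in $\mathcal G$ capacity $N$, and each other cap capacity $N\max|M|$. Choose $n$ so that $n\Pr[\ell]$ is an integer for every leaf $\ell$. Place $n$ advertisers at the leaves uniformly at random, with exactly $n\Pr[\ell]$ at leaf $\ell$. Let $V_\nu$ be the set of advertisers below $\nu$.

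In the slot of offer $\nu$, release a batch of $nN\Pr[\nu\in M]$ impressions. They have weight 1 for advertisers in $V_\nu$ and weight 0 for all others.

Offline, each advertiser can take $N$ impressions from every offer in its set $M$. The batches are exactly large enough, and the result is feasible because the labels in $M$ are disjoint. Hence $\mathrm{OPT}\ge nN\cdot\mathrm{size}$ for every placement.

Now fix a deterministic algorithm. Call a weight-1 assignment from the batch of $\nu$ *uncovered* if $\Lambda(\nu)$ is disjoint from the recipient's set $C$. An advertiser's value is at most $N|C|$ plus the number of its uncovered impressions.

Condition on the sets $V_\mu$ for all offers $\mu$ scheduled no later than $\nu$. This determines how the batch of $\nu$ is assigned. No such $\mu$ is a proper descendant of $\nu$, so each $V_\mu$ contains $V_\nu$ or is disjoint from it. Permuting the members of $V_\nu$ therefore preserves the conditioning. It follows that each member's leaf is distributed as a random leaf below $\nu$, and each weight-1 assignment from this batch is uncovered with probability $1-\pi(\nu)$. Thus
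$$\mathbb E[\mathrm{ALG}]\le nN\,\mathbb E|C|+\sum_\nu nN\Pr[\nu\in M](1-\pi(\nu))=nN(\mathrm{size}-\mathrm{loss}).$$
The same bound holds for a randomized algorithm by averaging over its coins. Some fixed placement then satisfies it too. □

### 3.2 Trees from a Random Walk

Let $Z$ be a simple symmetric random walk on $\{0,1/K,\ldots,1\}$, stopped at 0 or 1. All levels below are rational, and $K$ is a common denominator. Started at $p$, the walk reaches $q\ge p$ before 0 with probability $p/q$.

A *driver* $D$ is either $Z$ or $1-Z$. A *climb from $p$ to $q$ with label $\Lambda$* starts at a moment when $D=p$. It posts an offer labelled $\Lambda$ at once, and again whenever $D$ reaches a level in $(p,q)$ for the first time since the start. It *succeeds* when $D$ hits $q$ and *fails* if $D$ hits 0 first. A failed climb puts its last offer into $M$.

A *plan* is run for a cap $A$ with a driver $D$, starting when $D$ is at a specified level $p\in(0,1)$. There are three kinds.

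1. **Solo$(p)$.** Climb from $p$ to 1 with label $\{A\}$. On success, post one more offer labelled $\{A\}$, put it into $M$, and put $A$ into $C$.
2. **Wait$(p)$.** Do nothing until the walk stops. If $D=1$, post an offer labelled $\{A\}$, put it into $M$, and put $A$ into $C$.
3. **Pair$(p,q;P_1,P_2)$**, where $p<q<1$, plan $P_1$ starts at $q$, and plan $P_2$ starts at $1-q$. Take a new cap $B$ and climb from $p$ to $q$ with label $\{A,B\}$. On success, run $P_1$ for $A$ with driver $D$, and simultaneously run $P_2$ for $B$ with driver $1-D$.

Every occurrence of Pair in the recursive expansion has its own new cap.

To obtain a tree, run a plan with driver $Z$ and list its events: the offers, the ends of climbs, and finally the stopping of the walk. Each event records the position of $Z$ and the subplan responsible for it, if any. Simultaneous events are listed in a fixed order. The nodes of the tree are the prefixes of the possible lists, and a node is an offer if its last event is one.

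The lists have bounded length. Between events, $Z$ moves until it leaves an interval determined by the current prefix, so all probabilities are rational. Each cap occurs in at most one label of $M$, because it takes part in no further offer once one of its offers enters $M$. We therefore have a scenario tree.

By the size and loss of a plan we mean the limits of these quantities as $K\to\infty$.

**LEMMA 3.2.** *With $r=p/q$, the sizes and losses are as follows.*

| Plan | size | loss |
|---|---|---|
| Solo$(p)$ | $1$ | $p\ln(1/p)$ |
| Wait$(p)$ | $p$ | $0$ |
| Pair$(p,q;P_1,P_2)$ | $1-r+r(\mathrm{size}\,P_1+\mathrm{size}\,P_2)$ | $r\ln(1/r)+r(\mathrm{loss}\,P_1+\mathrm{loss}\,P_2)$ |

**PROOF.** By induction on plans, once a plan is started for $A$ with driver $D$, the cap $A$ enters $C$ exactly when $D$ stops at 1. So if the climb of a Pair succeeds, exactly one of its two caps enters $C$. If it fails, neither does. For both Solo and Pair, then, the label of a climb meets $C$ if and only if the climb succeeds.

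Each node is determined by the walk up to the moment of its last event. By the strong Markov property, an offer posted at level $x$ in a climb to $q$ therefore has $\pi=x/q$, whatever other plans are running.

A climb from $p$ fails with its last offer at level $x$ with probability
$$\frac px-\frac p{x+1/K}=\frac{p}{x(Kx+1)}.$$
Given that it starts, the climb thus contributes $1-p/q$ to the size. Its contribution to the loss is
$$\sum_{x=p,\;p+1/K,\;\ldots,\;q-1/K}\frac xq\cdot\frac p{x(Kx+1)}=\frac pq\sum_{h=Kp+1}^{Kq}\frac1h\;\longrightarrow\;\frac pq\ln\frac qp .$$

The final offer of Solo or Wait is posted with probability $p$. It has $\pi=1$, which cancels the cap added to $C$. This gives the first two rows. The subplans of a Pair start with probability $r$, and linearity of expectation gives the third row. Independence of the subplans is not needed. □

### 3.3 Analysis of the Three Instances

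**PROOF (Theorem 3.1).** For rational $r\in(0,1)$, use the two crossing caps in the plan
$$\mathrm{Pair}\big(r/2,\,1/2;\ \mathrm{Solo}(1/2),\,\mathrm{Solo}(1/2)\big).$$
The labels are $\{A,B\}$, $\{A\}$ and $\{B\}$, and there are infinitely many slots of each kind. List the offers with ancestors first and give each a suitable slot later than the preceding one. This shows that the tree fits for every $K$.

By Lemma 3.2, the size is $1+r$ and the loss is $r\ln(2/r)$. Lemma 3.1 gives
$$\rho(\mathcal F)\le1-\frac{r\ln(2/r)}{1+r}.$$
By (1), the right side tends to $1-\lambda$ as $r\to\lambda$. □

**PROOF (Theorem 3.2).** Let $A$ be the first interval. Run for $A$, with $B$ as the new cap, the plan
$$\mathrm{Pair}\big(1/5,\,1/2;\ \mathrm{Solo}(1/2),\,\mathrm{Wait}(1/2)\big).$$
Its size is $6/5$ and its loss is $\frac15\ln\frac{25}2$. Since $1-\frac16\ln\frac{25}2=0.5790\ldots$, we can fix $K$ for which the bound of Lemma 3.1 is below $0.58$.

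Offers labelled $\{A,B\}$ or $\{A\}$ can be scheduled as before in a sufficiently long first interval. An offer labelled $\{B\}$ has no further offer below it, so all of these can go into the second interval. Finally, $\max|M|=2$, so the instance of Lemma 3.1 has the stated capacities. □

**PROOF (Theorem 3.3).** Let $H_0=\mathrm{Solo}(1/2)$, and define
$$Q_d=\mathrm{Pair}(1/4,\,1/2;\ H_d,H_d),\qquad H_{d+1}=\mathrm{Pair}\big(1/2,\,3/4;\ \mathrm{Solo}(3/4),\,Q_d\big).$$
In each Pair, take the new cap from the partition that does not contain the current cap. By induction, $Q_d$ uses $2^{d+1}-1$ parts of each partition.

If $m\ge2^{d+1}$, each partition has an unused part. An offer labelled $\{A,B\}$ can be scheduled in $A\cap B$. An offer labelled $\{A\}$ can be scheduled where $A$ meets an unused part of the other partition. These sets are infinite, so the tree fits for every $K$.

Let $s_d$ and $l_d$ be the size and loss of $Q_d$. Lemma 3.2 gives $s_0=3/2$, $l_0=\ln2$, and
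$$s_{d+1}=\tfrac12+\tfrac13+\tfrac23(1+s_d)=\tfrac32+\tfrac23s_d,$$
$$l_{d+1}=\tfrac12\ln2+\tfrac23\big(\ln\tfrac32+\tfrac34\ln\tfrac43+l_d\big)=\tfrac16\ln96+\tfrac23l_d .$$
Hence $s_3=65/18$ and $l_3=\frac{19}{54}\ln96+\frac8{27}\ln2>1.811$, so $l_3/s_3>0.501$. As $d\to\infty$, we have $s_d\to9/2$ and $l_d\to\frac12\ln96$. Lemma 3.1 gives both claims. □

**COROLLARY 3.1.** *Let $\mathcal F$ be a nonempty calendar of recurring caps. If no two caps cross, then $\rho(\mathcal F)=1-1/e$. Otherwise $\rho(\mathcal F)\le1-\lambda$.*

**PROOF.** The second claim is Theorem 3.1. For the first, Solo$(p)$ with $p\to1/e$ recovers the classical bound $\rho(\mathcal F)\le1-1/e$.

Non-crossing caps are laminar and so define a polymatroid $P$. For every polymatroid, there is a deterministic $(1-1/e)$-competitive algorithm for choosing a fractional assignment $x$ under the objective $\max\{w\cdot u:u\le x,\ u\in P\}$ [5, 10]. Run it, and assign each $j$ independently, to $i$ with probability $x_{ij}$.

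For the analysis, let $u$ attain the final maximum, and mark each assigned pair with probability $(1-\varepsilon)u_{ij}/x_{ij}$. Discard every marked impression that lies in a cap holding more marked impressions than its capacity. By Chebyshev's inequality, a marked impression is discarded with probability at most $|\mathcal F|/(\varepsilon^2N)$. The remaining ones are feasible. Let $N\to\infty$ and then $\varepsilon\to0$. □

## 4. THE AD ALLOCATION ALGORITHM

We now show that Theorem 3.1 is tight.

**THEOREM 4.1.** *For any two caps, arbitrary nonnegative weights, and capacities that are all at least $N$, there is a deterministic algorithm with competitive ratio $(1-\lambda)/(1+4/N)$. Hence $\rho(\{A,B\})=1-W(2/e)$ whenever $A$ and $B$ are crossing recurring caps.*

Each advertiser computes a nonnegative bid for the arriving impression $j$. The highest bidder receives it, and $z_j$ denotes the winning bid. We describe a single advertiser and omit its index.

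Bids are computed from *resources*. A resource $X$ has a capacity $N_X$, a floor $\alpha>0$, and a ceiling $c$ with $\alpha<c\le\min(1,e\alpha)$. At each weight level $s>0$ it has a price $p_X(s)$, initially $\alpha$. *Charging* level $s$ multiplies this price by $1+1/N_X$. A level is charged only while its price is below the ceiling.

For two resources $X,X'$ with the same floor and a number $h\ge0$, define
$$\sigma_{X,X'}(h)=\int_0^h\big(1-p_X(s)-p_{X'}(h-s)\big)^+ds .$$
To *split $h$ between $X$ and $X'$* is to charge $X$ at level $s$ and $X'$ at level $h-s$, for every $s$ at which the integrand is positive. All prices are step functions, and we ignore their values at breakpoints.

### 4.1 The Reserve Algorithm

The advertiser has three resources, each with floor $\lambda$. Resources $A$ and $B$ have the capacities of the two caps and ceiling 1. The *reserve* $R$ has capacity $N_R=\min(N_A,N_B)$ and ceiling $2\lambda$. These ceilings are admissible because $1/e<\lambda<1/2$.

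**Algorithm 1: Bid and update for an impression of weight $w$**

- *In neither cap.* Bid $w$, and charge nothing.
- *In exactly one cap $X$.* Bid $\int_0^w(1-p_X(s))^+ds$. On winning, charge $X$ at every level $s<w$ with $p_X(s)<1$.
- *In both caps.* Let $(0,h)$ be the set of levels $s<w$ with $p_R(s)\ge2\lambda$. Bid
$$\int_h^w(1-p_R(s))\,ds+\sigma_{A,B}(h).$$
On winning, charge $R$ at every level in $(h,w)$, and split $h$ between $A$ and $B$.

The reserve is charged at level $s$ once for each won impression in $A\cap B$ of weight above $s$, until it reaches its ceiling. So $p_R$ is nonincreasing in $s$, and $h\in[0,w]$ is well defined.

**Interpretation of the Algorithm.** Suppose all weights are 1. Roughly the first $N_R\ln2$ impressions won in $A\cap B$ go to the reserve and do not affect the bids for other impressions. If enough impressions later arrive in $A\setminus B$ and $B\setminus A$, the advertiser keeps those and disposes of the early ones. Once the reserve is full, an impression in both caps pays both prices.

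### 4.2 Analysis of the Reserve Algorithm

Fix a threshold $y\ge0$ for a resource $X$. The *balance* of a charge at level $s$ is the price just before the charge, minus $\mathbf 1[s<y]$. Let $b_X(y)$ be the sum of the balances at each level, integrated over all levels. Using the final prices, let
$$\tau_X(y)=\int_y^\infty(p_X(s)-\alpha)\,ds .$$
Since prices only rise, $\tau_X(y)$ also bounds this integral at any earlier time.

**LEMMA 4.1.** $\;b_X(y)\ge N_X\big[(c-\alpha-\ln(c/\alpha))\,y+\tau_X(y)\big]-2y.$

**PROOF.** A charge at price $p$ raises the price by $p/N_X$. So the prices of all charges at level $s$ sum to $N_X(p_X(s)-\alpha)$, and the levels above $y$ contribute $N_X\tau_X(y)$.

At a level below $y$, every balance is negative because $c\le1$. The sum is therefore smallest when the level receives all $\kappa$ charges needed to reach the ceiling. It is then at least $N_X(c-\alpha)-\kappa$. Since $\ln(1+1/N_X)\ge1/(N_X+1)$ and $\ln(c/\alpha)\le1$,
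$$\kappa\le1+(N_X+1)\ln(c/\alpha)\le N_X\ln(c/\alpha)+2 .$$
Integrating over $(0,y)$ completes the proof. □

**LEMMA 4.2.** *Let $X,X'$ have floor $\alpha$ and thresholds $y,y'$, and put $Y=y+y'$. At any time:*

*(a) $(h-Y)^+-\sigma_{X,X'}(h)$ is at least the integrated balance of the charges made by splitting $h$;*

*(b) $h-\sigma_{X,X'}(h)\le\min(h,Y)+2\alpha(h-Y)^++\tau_X(y)+\tau_{X'}(y')$.*

**PROOF.** The set $E=\{s\in(0,h):s\ge y,\ h-s\ge y'\}$ has length $(h-Y)^+$. Let $U$ be the set on which the integrand of $\sigma$ is positive. Then
$$(h-Y)^+\ge\int_U\big(1-\mathbf 1[s<y]-\mathbf 1[h-s<y']\big)\,ds ,$$
and subtracting $\sigma_{X,X'}(h)$ gives (a).

The left side of (b) equals $\int_0^h\min\{1,\,p_X(s)+p_{X'}(h-s)\}\,ds$. Outside $E$, bound the integrand by 1. On $E$, bound it by $2\alpha+(p_X(s)-\alpha)+(p_{X'}(h-s)-\alpha)$. □

Let $S$ be the set of impressions the advertiser wins. Choose $y_A,y_B$ attaining the minimum in (2) for $S$, and set $y_R=y_A+y_B$. These are the thresholds of the three resources. Define
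$$\beta_A=(1-\lambda)y_A+\tau_A(y_A),\qquad\beta_B=(1-\lambda)y_B+\tau_B(y_B),\qquad\beta_R=\tau_R(y_R).$$
The next two lemmas show that the advertiser's value pays for these dual variables, and that they are feasible up to the factor $1-\lambda$.

**LEMMA 4.3.** $\;(1+4/N)f(S)\ge\sum_{j\in S}z_j+N_A\beta_A+N_B\beta_B+N_R\beta_R.$

**PROOF.** We claim that for each $j\in S$, the quantity $(w_j-\sum_{X\ni j}y_X)^+-z_j$ is at least the integrated balance of the charges made for $j$. Here the sum runs over the caps $A,B$.

If $j$ is in neither cap, both sides are zero. If $j$ is only in $X$, then $(w_j-y_X)^+$ is at least the integral of $1-\mathbf 1[s<y_X]$ over the charged levels, and we subtract the bid. If $j$ is in both caps, write
$$(w_j-y_R)^+=\int_h^{w_j}\big(1-\mathbf 1[s<y_R]\big)\,ds+(h-y_R)^+ .$$
The first term, minus the reserve's part of the bid, is the balance of the charges to $R$. Lemma 4.2(a) handles the second term. This proves the claim.

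Summing over $S$ and using (2),
$$f(S)-\sum_{j\in S}z_j\ge N_Ay_A+N_By_B+b_A(y_A)+b_B(y_B)+b_R(y_R).$$
Put $\delta=1-\ln(1/\lambda)>0$. By (1), we also have $\delta=\ln2-\lambda$. Lemma 4.1 now gives
$$N_Xy_X+b_X(y_X)\ge N_X\beta_X+\delta N_Xy_X-2y_X\qquad(X=A,B),$$
$$b_R(y_R)\ge N_R\beta_R-\delta N_Ry_R-2y_R .$$
The terms in $\delta$ have a nonnegative sum because $N_R=\min(N_A,N_B)$. The error terms sum to $-4(y_A+y_B)$, and $N(y_A+y_B)\le f(S)$ by (2). □

**LEMMA 4.4.** *Consider any impression, won or not, with weight $w$ and bid $v$. Then $(1-\lambda)w-v$ is at most $0$ if the impression is in neither cap, at most $\beta_X$ if it is only in $X$, and at most $\beta_A+\beta_B+\beta_R$ if it is in both.*

**PROOF.** Prices in this proof are those at the time of the bid. The first case is immediate. In the second,
$$(1-\lambda)w-v=\int_0^w\big(\min\{1,p_X(s)\}-\lambda\big)\,ds\le(1-\lambda)y_X+\tau_X(y_X).$$
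In the third,
$$(1-\lambda)w-v=\big[(1-\lambda)h-\sigma_{A,B}(h)\big]+\int_h^w(p_R(s)-\lambda)\,ds .$$
By Lemma 4.2(b), the bracket is at most
$$(1-\lambda)\min(h,y_R)+\lambda(h-y_R)^++\tau_A(y_A)+\tau_B(y_B).$$

We divide the integral at $y_R$. On $(h,w)$ we have $p_R<2\lambda<1$. So the part below $y_R$, together with $(1-\lambda)\min(h,y_R)$, is at most $(1-\lambda)y_R$.

On $(0,h)$ we have $p_R-\lambda\ge\lambda$. So the part above $y_R$, together with $\lambda(h-y_R)^+$, is at most $\tau_R(y_R)$. The total is at most $\beta_A+\beta_B+\beta_R$. □

**PROOF (Theorem 4.1).** Let $O$ be the feasible set that the advertiser keeps in an optimal solution. It has at most $N_A$ impressions in $A$, at most $N_B$ in $B$, and hence at most $N_R$ in both. The advertiser's bid for $j$ is at most $z_j$, and all $\beta$'s are nonnegative. Lemmas 4.4 and 4.3 give
$$(1-\lambda)\sum_{j\in O}w_j\le\sum_{j\in O}z_j+\sum_{X\in\{A,B,R\}}N_X\beta_X\le\sum_{j\in O}z_j-\sum_{j\in S}z_j+(1+4/N)f(S).$$
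Now sum over advertisers. The sets $O$ are disjoint, the sets $S$ partition all impressions, and $z_j\ge0$. Hence $(1-\lambda)\mathrm{OPT}\le(1+4/N)\mathrm{ALG}$. □

### 4.3 Two Families of Caps

Splitting without a reserve gives a guarantee in the settings of Theorems 3.2 and 3.3.

**THEOREM 4.2.** *Suppose the caps form two families. Suppose each family consists either of disjoint caps with capacities at least $N$, or of smooth delivery caps with all increments $N(i,k)-N(i,k-1)$ at least $N$. Then, for arbitrary nonnegative weights, a deterministic algorithm has competitive ratio $\frac{e-1}{e+1}\big/(1+2/N)$.*

**PROOF.** Use floor $\alpha=1/(e+1)$ and ceiling $1-\alpha=e\alpha$. In a disjoint family, each cap is a resource, used by the impressions in it. In a smooth delivery family, resource $k$ has capacity $N(i,k)-N(i,k-1)$, and an impression in interval $k$ may use any of the resources $1,\ldots,k$. An impression outside all caps of a family uses a dummy resource, whose price stays at $\alpha$ and whose threshold is 0.

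The advertiser bids the largest value of $\sigma_{X,X'}(w)$ over the permitted choices of one resource from each family. On winning, it books the impression to that pair and splits $w$ between them.

Let $f'$ be the largest weight of a subset of $S$ that respects the resource capacities under this booking. Such a subset is feasible, so $f'\le f(S)$. Formula (2) applies to $f'$, with resources in place of caps. Take a minimizer $y$ and put $\beta_X=(1-2\alpha)y_X+\tau_X(y_X)$, which is zero for a dummy.

Apply Lemma 4.2(a) to each won impression, and drop the nonnegative balances of the dummies. With Lemma 4.1, this gives
$$f'-\sum_{j\in S}z_j\ge\sum_X\big(N_Xy_X+b_X(y_X)\big)\ge\sum_XN_X\beta_X-\frac2Nf' .$$

The optimal set $O$ can also be booked within the resource capacities. For a smooth delivery family, take its impressions in order of arrival and fill resources $1,2,\ldots$ in turn. If $j\in O$ is booked to $X,X'$, then Lemma 4.2(b) gives $(1-2\alpha)w_j\le z_j+\beta_X+\beta_{X'}$.

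Summing as in the proof of Theorem 4.1 yields $(1-2\alpha)\mathrm{OPT}\le(1+2/N)\mathrm{ALG}$, and $1-2\alpha=(e-1)/(e+1)$. □
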